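# A SHORT PROOF OF THE NONEXISTENCE OF IDEAL REFINEMENT OPERATORS FOR θ-SUBSUMPTION IN POLYADIC LANGUAGES

Claude

*Autonomous unpublished manuscript*

▷ A refinement operator is *ideal* if it is locally finite, complete, and proper. Van der Laag and Nienhuys-Cheng proved that the set of all clauses, ordered by θ-subsumption, has neither an upward nor a downward ideal refinement operator if the language is *polyadic*, that is, if some atom contains two distinct variables. In this article we prove their theorem with one application of the pigeonhole principle for each direction. We use no covers, infinite chains, or reduced clauses, and we treat predicate and function symbols at once. We also show that, for languages with finitely many symbols, polyadicity is necessary. ◁

## 1. INTRODUCTION

### 1.1. Ideal Refinement Operators

Many learning systems in Inductive Logic Programming look for a clause by repeatedly specializing or generalizing a candidate. A refinement operator lists the moves available at each step. One would like this list to be finite, every move to make real progress, and every specialization or generalization to be reachable. An operator with these three properties is called *ideal*.

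The main theorem of van der Laag and Nienhuys-Cheng [9, Theorems 3.1 and 3.2] says that no such operator exists, in either direction, for the θ-subsumption ordered set of all clauses of a language with a predicate or function symbol of arity at least 2. We give a short proof of this theorem.

### 1.2. Nonexistence by Counting

An ideal operator offers finitely many first steps from a clause $C$, and these must serve for all targets. We look at the sizes of the first steps and then choose a single target that is too large for them. A substitution from a large clause into a small one must *merge* two variables. A substitution from a small clause into a large one must *miss* a part of it. For a complete graph as target in the upward case, and an odd cycle in the downward case, this makes the first step equivalent to $C$.

Section 3 contains the whole proof. Section 4, on which the proof does not depend, establishes the converse for languages with finitely many symbols.

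### 1.3. Related Work

The theorem goes back to [7]; see [11, Chapters 14 and 17] for a textbook account. The proof in [9] has nine lemmas. Two relate ideal operators to cover sets and uncovered infinite chains, three show that certain clauses are reduced, two show that these clauses form strict chains, and two show that the chains are uncovered. Function symbols are treated by analogy in remarks.

Our examples are not new. The upward example is that of [9]. The downward example is a symmetric variant of theirs, and folding a broken cycle onto two variables is the idea of their Lemma 3.9. Our contribution is to show that a count suffices to get from these examples to the theorem, so that the theory of covers and the five lemmas on reducedness and strict chains are not needed.

Complete graphs and odd cycles are also standard obstructions in the theory of graph homomorphisms [5]. For function-free structures, the analogous questions are settled by the much deeper theorems on dualities and frontiers; see [10] and [2, Theorem 3.7]. The closest short argument known to us is [3, Example 3.10(3)], which reads an unknown conjunctive query as a graph, finds an odd cycle in it, and compares that cycle with a longer one. We make no structural analysis of the unknown clause. This is why its function symbols, arities, and signs cause no extra work.

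## 2. NOTATION AND DEFINITIONS

### 2.1. Refinement Operators

Let $\langle S,\geq\rangle$ be a quasi-ordered set. We write $C>D$ if $C\geq D$ and $D\not\geq C$, and $C\sim D$ if $C\geq D\geq C$. A *downward refinement operator* $\rho$ assigns to each $C\in S$ a set $\rho(C)\subseteq\{D\in S\mid C\geq D\}$. It is

- *locally finite* if every $\rho(C)$ is finite and computable;
- *complete* if, whenever $C>D$, there is a sequence $C=C_0,C_1,\dots,C_k\sim D$ with $C_i\in\rho(C_{i-1})$ for $1\le i\le k$;
- *proper* if $C>E$ for all $C$ and all $E\in\rho(C)$;
- *ideal* if it has all three properties.

The definitions for an *upward refinement operator* $\delta$ are obtained by reversing the ordering.

### 2.2. Clauses

A clause is a finite set of literals, and $\mathscr C$ is the set of all clauses of a given first-order language. We say that $C$ *θ-subsumes* $D$, written $C\succeq D$, if $C\theta\subseteq D$ for some substitution $\theta$. The strict ordering is written $\succ$.

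### 2.3. Polyadic Languages

A language is *polyadic* if some atom contains two distinct variables. For terms $s,t$ of such a language we define an atom $A(s,t)$.

- If there is a predicate symbol $p$ of arity at least 2, we fix one and put $A(s,t)=p(s,t,\dots,t)$.
- Otherwise there are a unary predicate symbol $p$ and a function symbol $f$ of arity at least 2. We fix these and put $A(s,t)=p(f(s,t,\dots,t))$.

In both cases $A(s,t)$ determines $s$ and $t$, and $A(s,t)\theta=A(s\theta,t\theta)$.

*Remark.* Polyadicity is the hypothesis of [9], together with the tacit assumption that some predicate symbol takes an argument. Without that assumption no function symbol occurs in a clause, and the conclusion fails (Theorem 4.1).

## 3. NONEXISTENCE OF IDEAL REFINEMENT OPERATORS

### 3.1. The First Step

**Lemma 3.1.** *If $\rho$ is an ideal downward operator and $C>D$, then $C>E\geq D$ for some $E\in\rho(C)$. If $\delta$ is an ideal upward operator and $D>C$, then $D\geq E>C$ for some $E\in\delta(C)$.*

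PROOF. Take $E=C_1$ in a sequence given by completeness. Properness makes the first step strict. □

### 3.2. Upward Refinement

**Theorem 3.1.** *In a polyadic language, $\langle\mathscr C,\succeq\rangle$ has no ideal upward refinement operator.*

PROOF. Suppose that $\delta$ is ideal, and let $C=\{A(X,X)\}$. Choose $n\geq2$ larger than the number of terms, subterms included, that occur in the clauses of $\delta(C)$. Put

$$D=\{A(X_i,X_j)\mid 1\le i,j\le n,\ i\neq j\}.$$

Sending every $X_i$ to $X$ shows that $D\succeq C$. No literal of $D$ has the form $A(t,t)$, so $D\succ C$. By Lemma 3.1 there are $E\in\delta(C)$ and $\theta$ with $D\theta\subseteq E$ and $E\succ C$.

The terms $X_1\theta,\dots,X_n\theta$ all occur in $E$, so two of them coincide, say $X_i\theta=X_j\theta=t$ with $i\neq j$. Then $A(t,t)\in E$. Hence $C\succeq E$, contradicting $E\succ C$. □

### 3.3. Downward Refinement

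**Theorem 3.2.** *In a polyadic language, $\langle\mathscr C,\succeq\rangle$ has no ideal downward refinement operator.*

PROOF. Suppose that $\rho$ is ideal, and let $C=\{A(X,Y),A(Y,X)\}$. Choose an odd $n\geq3$ larger than the number of literals of every clause in $\rho(C)$. With $X_{n+1}=X_1$, put

$$D=P_1\cup\dots\cup P_n,\qquad P_i=\{A(X_i,X_{i+1}),\,A(X_{i+1},X_i)\}.$$

Since $P_1$ is an instance of $C$, we have $C\succeq D$. A substitution taking $D$ into $C$ would assign $X$ and $Y$ alternately around a cycle of odd length, which is impossible. So $C\succ D$. By Lemma 3.1 there are $E\in\rho(C)$ and $\theta$ with $E\theta\subseteq D$ and $C\succ E$.

The $n$ sets $P_i$ are disjoint and $|E\theta|<n$, so $E\theta$ is disjoint from one of them. After renumbering cyclically, we may assume that this is $P_n$. For $1\le i\le n$, let $\sigma$ send $X_i$ to $X$ if $i$ is odd and to $Y$ if $i$ is even. Then

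$$E\theta\sigma\subseteq(P_1\cup\dots\cup P_{n-1})\sigma=C.$$

Hence $E\succeq C$, contradicting $C\succ E$. □

This completes the proof of the main theorem of [9]. Neither computability nor finiteness of the language was used.

### 3.4. Horn Clauses and Implication

The same proofs give two familiar variants.

*Remark.* The search space need only contain the clauses $C$ and $D$. Both proofs remain valid if we negate all their literals and add to both clauses the same positive literal $H$, whose variables occur nowhere else. Indeed, substitutions preserve signs, and $H$ can be instantiated independently of the other literals. So, in a polyadic language, both theorems also hold for Horn clauses and for definite clauses under θ-subsumption.

The following result is due to van der Laag and Nienhuys-Cheng [8]. The fact about positive clauses in its proof is a special case of Gottlob's results [4]. We work in logic without equality.

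**Corollary 3.1.** *In a polyadic language, $\langle\mathscr C,\models\rangle$ has no ideal upward or downward refinement operator.*

PROOF. Call a clause *positive* if all its literals are. We claim that if $F$ is positive and $E\models F$, then $E$ is positive and $E\succeq F$.

If all predicates are interpreted as empty, then $F$ is false and every clause with a negative literal is true. So $E$ is positive. Next take as domain the set of all terms, let function symbols and constants denote themselves, and make an atom false exactly when it belongs to $F$. Then $F$ is false, so some assignment $\theta$ falsifies all literals of $E$. This means that $E\theta\subseteq F$, proving the claim.

Since $\succeq$ always implies $\models$, the two orderings agree on positive clauses. Now repeat the proofs of Theorems 3.1 and 3.2 with $\models$. The clauses $C$ and $D$ are positive, and so is $E$, because it implies one of them. Every comparison in those proofs is therefore unchanged. □

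## 4. RESTRICTING THE LANGUAGE

We now show that the hypothesis of Section 3 cannot be weakened. The finiteness argument below is of a kind familiar from resolution decision procedures [6].

**Theorem 4.1.** *If a language has finitely many predicate, function, and constant symbols and is not polyadic, then $\langle\mathscr C,\succeq\rangle$ has both an ideal upward and an ideal downward refinement operator.*

PROOF. Every atom is either nullary or of the form $p(f_1(\cdots f_k(t)\cdots))$, where $k\ge 0$ and $t$ is a variable or a constant. Let the *depth* of a literal be its number of occurrences of function and constant symbols. Let $d(C)$ be the largest depth of a literal in $C$, or 0 if $C$ is empty. Substitutions do not decrease depth, so $C\succeq D$ implies $d(C)\le d(D)$.

Fix $m$, and let $N$ be the number of literals of depth at most $m$ that contain the variable $X$. In a clause $C$ with $d(C)\le m$, the *type* of a variable $Y$ is the set of literals containing $Y$, with $Y$ renamed to $X$. There are at most $2^N$ types. If distinct variables $Y$ and $Z$ have the same type, then replacing $Z$ by $Y$ maps $C$ into itself, and so gives an equivalent clause with one variable fewer. Hence $C$ is equivalent to a member of the finite set $S_m$ of all clauses of depth at most $m$ in the variables $X_1,\dots,X_{2^N}$. Define

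$$\delta(C)=\{E\in S_{d(C)}\mid E\succ C\},\qquad \rho(C)=\{E\in S_{d(C)+1}\mid C\succ E\}.$$

Both operators are proper, and they are locally finite because θ-subsumption is decidable. The operator $\delta$ is complete, since it reaches an equivalent of every proper generalization in one step.

For $\rho$, let $C\succ D$ and use induction on $d(D)-d(C)$. If this difference is at most 1, one step suffices. Otherwise take a literal of $D$ of maximal depth. Keep its outermost $d(C)+1$ function symbols, replace the term below them by a variable not in $C$, and call the result $L$. Then $C\succeq C\cup\{L\}\succeq D$, and both relations are strict because the depths differ. So $\rho(C)$ contains some $E\sim C\cup\{L\}$. Since $d(E)=d(C)+1$, the induction hypothesis applies to $E\succ D$. □

## 5. CONCLUSIONS

In a polyadic language, the nonexistence of ideal refinement operators for the θ-subsumption ordered set of all clauses follows from two counts. A complete graph cannot be mapped into a small clause without creating a loop, and a small clause cannot be mapped onto the whole of a long odd cycle. For languages with finitely many symbols this is the only obstacle: an ideal operator exists, in either direction, exactly when no atom contains two distinct variables. For background on the search procedures in which such operators are used, we refer to [1] and [11].
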